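\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,parskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\trans}{{\intercal}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bgamma}{\bm{\gamma}}
\newcommand{\bPhi}{\bm{\Phi}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{restated}[1]{\par\medskip\noindent\textbf{#1.}\ \itshape}{\par}

\title{Subtract and Square: \\ A Short Proof of the Limit Theorem for Self-Distillation}
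\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-distillation repeatedly refits a model to a weighted average of the ground-truth targets and its own latest predictions. For kernel ridge regression with regularization parameter $\lambda$ and ground-truth weight $\alpha$, Borup and Andersen proved that the fits converge at a linear rate to the kernel ridge regression with parameter $\lambda/\alpha$. Their proof unrolls the recursion, diagonalizes the kernel matrix and sums a geometric series of matrices. We prove the full theorem without these steps, by subtracting two linear equations and squaring the result. The identity we obtain gives the limit, the rate and the convergence of the model weights at once. The same two operations also prove the corresponding theorem for the cross-entropy loss, where the fits have no closed form.
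\end{abstract}

\section{Introduction}
In knowledge distillation, a \textit{student} model learns from the outputs of a trained \textit{teacher} model, usually alongside the ground-truth targets \citep{hinton}. When both models come from the same class, one speaks of self-distillation. The student can then teach a new student, and the process can be continued indefinitely \citep{furlanello}. It is natural to ask where it ends.

\citet{borup} answered this question for kernel ridge regression. If every step has regularization parameter $\lambda$ and puts weight $\alpha>0$ on the ground-truth targets, then infinitely many steps have the effect of a single fit with parameter $\lambda/\alpha$, and the convergence is linear. We regard this limit theorem as the main theorem of their paper, and it is the result we reprove.\footnote{It is Theorem 4.5 in the arXiv version, whose numbering we follow. Their Theorem A.5 adds the case $\alpha=0$, which we also cover. Their results on step-dependent weights, sparsification and optimal weights are neither used nor reproved here.}

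Our proof compares each fit directly with the claimed limit. A teacher fitted with parameter $\lambda/\alpha$ is reproduced exactly by its student, so it satisfies the same linear equation as every distillation step. Subtracting the two equations removes the ground-truth targets. Squaring the difference shows that a step multiplies the distance to the claimed limit by at most $1-\alpha$.

\section{Related Work}\label{sec:related}
The study of iterated self-distillation in kernel regression began with \citet{mobahi}, whose students see only the teacher's predictions and eventually collapse to zero. \citet{borup} added the weighted ground-truth targets. To prove the limit theorem, they first show by induction that the predictions at step $\tau$ are given by a weighted sum of $\tau$ matrix powers. They then diagonalize the kernel matrix to see that the powers decay, sum the geometric series, simplify the resulting nested inverse, and compute the tail of the series to get the rate.

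Later work has mostly concerned prediction risk. \citet{pareek} quantify the gain from several steps, again starting from an unrolled formula, \citet{dang} study the optimal unconstrained weight, and \citet{lecoiu} compare self-distillation with general spectral shrinkage. \citet{garg} treat infinitely many steps of a variant in which labels are drawn afresh, and \citet{jeong} study repeated softmax regression on the teacher's outputs. The original proof is the only one we know of in the distillation literature.

The ideas we use are classical in the theory of monotone operators. The self-reproducing teacher is an instance of the resolvent identity \citep{crandall}, and expanding a square with a non-negative cross term is the usual way to show that resolvents are firmly nonexpansive \citep{minty,rockafellar}. The closest earlier argument we know is the proof of Proposition 7.1 in \citet{brezis}, which obtains one resolvent of an operator from another by a norm bound and the contraction principle. When the operator is the inverse of a non-singular kernel matrix, the contraction used there is exactly a distillation step. Our argument needs neither a fixed-point theorem nor a preliminary norm bound, since we write down the limit and derive an exact identity for the error. None of these works is needed to check the proofs.

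\paragraph{Our Contributions}
We give
\begin{itemize}
    \item a proof of the limit theorem from one identity, with no unrolling, eigenvalues or matrix series,
    \item a derivation of the sharp rate and of the case $\alpha=0$ from the same identity,
    \item an extension to the cross-entropy loss by the same argument.
\end{itemize}
Complete proofs are collected in Supplementary Material \ref{sec:proofs}.

\paragraph{Notation}
Bold symbols are column vectors or matrices, and $\bI_n$ is the $n\times n$ identity. We write $\norm{\cdot}_2$, $\norm{\cdot}_F$ and $\norm{\cdot}_{\mathrm{op}}$ for the Euclidean, Frobenius and operator norms. A superscript $(\tau)$ marks the distillation step, and a star marks the candidate limit.

\section{Problem Setup}\label{sec:setup}
We work in the setting of \citet{borup}. The data are inputs $\bx_1,\dots,\bx_n\in\R^d$, collected in $\bX$, and targets $\by\in\R^n$. For a feature map $\varphi:\R^d\to\R^D$, let $\bPhi$ be the matrix with rows $\varphi(\bx_i)^\trans$, and put $\bK=\bPhi\bPhi^\trans$ and $\kappa(\bx,\bX)=\bPhi\varphi(\bx)$.\footnote{All arguments remain valid when $\R^D$ is replaced by a real Hilbert space and transposes by adjoints.} The models are $f(\bx,\bbeta)=\varphi(\bx)^\trans\bbeta$. Fix $\lambda>0$ and $\alpha\in[0,1]$. The kernel matrix $\bK$ may be singular, but $\bK+\lambda\bI_n$ and $\alpha\bK+\lambda\bI_n$ are positive definite and hence invertible.

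\subsection{Self-Distillation in Kernel Ridge Regression}
Start from $\by^{(0)}=\by$. For $\tau\geq1$, let $\hat\bbeta^{(\tau)}$ minimize
\begin{align}\label{eq:objective}
    \frac{\alpha}{2}\norm{\bPhi\bbeta-\by}_2^2+\frac{1-\alpha}{2}\norm{\bPhi\bbeta-\by^{(\tau-1)}}_2^2+\frac{\lambda}{2}\norm{\bbeta}_2^2,
\end{align}
and let $\by^{(\tau)}=\bPhi\hat\bbeta^{(\tau)}$ be its training predictions. As usual, $\hat\bbeta^{(\tau)}=\bPhi^\trans\bc^{(\tau)}$ and $\by^{(\tau)}=\bK\bc^{(\tau)}$, where the coefficient vector $\bc^{(\tau)}$ solves\footnote{The objective is strictly convex, and its gradient at $\bPhi^\trans\bc$ is $\bPhi^\trans\big((\bK+\lambda\bI_n)\bc-\alpha\by-(1-\alpha)\by^{(\tau-1)}\big)$, which vanishes at $\bc=\bc^{(\tau)}$.}
\begin{align}\label{eq:step}
    (\bK+\lambda\bI_n)\bc^{(\tau)}=\alpha\by+(1-\alpha)\by^{(\tau-1)}.
\end{align}
The prediction at an arbitrary input is therefore
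\begin{align}\label{eq:prediction}
    f(\bx,\hat\bbeta^{(\tau)})=\kappa(\bx,\bX)^\trans(\bK+\lambda\bI_n)^{-1}\big(\alpha\by+(1-\alpha)\by^{(\tau-1)}\big).
\end{align}
In particular, step $\tau=1$ is the ordinary kernel ridge regression on $\by$ with parameter $\lambda$.

\section{Main Results}\label{sec:main}
We first state an identity for a single distillation step. The limit theorem follows by discarding two of its terms, and the sharp rate follows by keeping them.

\subsection{Finitely Many Self-Distillation Steps}
Define the candidate limit by
\begin{align}\label{eq:candidate}
    (\alpha\bK+\lambda\bI_n)\bc^\star=\alpha\by,\qquad \bbeta^\star=\bPhi^\trans\bc^\star,\qquad \by^\star=\bK\bc^\star.
\end{align}
For $\alpha>0$ we have $\bc^\star=(\bK+\frac{\lambda}{\alpha}\bI_n)^{-1}\by$, so this is the kernel ridge regression on $\by$ with parameter $\lambda/\alpha$.

\begin{lemma}\label{lem:identity}
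For every $\alpha\in[0,1]$ and $\tau\geq1$,
\begin{align}\label{eq:identity}
    \norm{\by^{(\tau)}-\by^\star}_2^2+2\lambda\norm{\hat\bbeta^{(\tau)}-\bbeta^\star}_2^2+\lambda^2\norm{\bc^{(\tau)}-\bc^\star}_2^2=(1-\alpha)^2\norm{\by^{(\tau-1)}-\by^\star}_2^2.
\end{align}
\end{lemma}

The three terms on the left measure how far the student is from the candidate in its predictions, its weights and its coefficients. All three are controlled by the distance between the teacher's predictions and $\by^\star$.

\subsection{Infinitely Many Self-Distillation Steps}
For $\alpha>0$ the factor on the right of \eqref{eq:identity} is less than one, which gives the limit theorem.

\begin{theorem}[\citealp{borup}]\label{thm:limit}
Let $\alpha\in(0,1]$. Then, for every $\bx\in\R^d$,
\begin{align}
    \by^{(\infty)}:=\lim_{\tau\to\infty}\by^{(\tau)}&=\bK\Big(\bK+\frac{\lambda}{\alpha}\bI_n\Big)^{-1}\by,\label{eq:ylimit}\\
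    \lim_{\tau\to\infty}f(\bx,\hat\bbeta^{(\tau)})&=\alpha f(\bx,\hat\bbeta^{(1)})+(1-\alpha)f(\bx,\hat\bgamma^{(\infty)}),\label{eq:flimit}
\end{align}
where $\hat\bgamma^{(\infty)}=\bPhi^\trans(\bK+\lambda\bI_n)^{-1}\by^{(\infty)}$ is the ridge fit to $\by^{(\infty)}$ with parameter $\lambda$. The convergence is linear: for all $\tau\geq1$,
\begin{align}\label{eq:rate}
    \norm{\by^{(\tau)}-\by^{(\infty)}}_2\leq(1-\alpha)\norm{\by^{(\tau-1)}-\by^{(\infty)}}_2.
\end{align}
\end{theorem}

Since the right side of \eqref{eq:identity} tends to zero, we also get $\hat\bbeta^{(\tau)}\to\bbeta^\star$. Hence the mixture of two fits in \eqref{eq:flimit} equals $f(\bx,\bbeta^\star)$, and the limit agrees with the kernel ridge regression with parameter $\lambda/\alpha$ at every input, including those outside the training set.

\subsection{Sharp Rate and Zero Ground-Truth Weight}
The two terms discarded for \eqref{eq:rate} supply an additional contraction. It covers $\alpha=0$ and yields the formulas in Theorem A.5 of \citet{borup}.

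\begin{proposition}\label{prop:sharp}
Let $\alpha\in[0,1]$, and let $L>0$ satisfy $L\geq\norm{\bPhi}_{\mathrm{op}}^2$. For all $\tau\geq1$,
\begin{align}\label{eq:sharp}
    \norm{\by^{(\tau)}-\by^\star}_2\leq\frac{(1-\alpha)L}{L+\lambda}\,\norm{\by^{(\tau-1)}-\by^\star}_2.
\end{align}
Consequently $\by^{(\tau)}\to\alpha\bK(\alpha\bK+\lambda\bI_n)^{-1}\by$ at a linear rate, and for every $\bx\in\R^d$,
\begin{align}\label{eq:general}
    f(\bx,\hat\bbeta^{(\tau)})\to\alpha\,\kappa(\bx,\bX)^\trans(\bK+\lambda\bI_n)^{-1}\big(\bI_n+(1-\alpha)\bK(\alpha\bK+\lambda\bI_n)^{-1}\big)\by.
\end{align}
\end{proposition}

For $\alpha=0$ both limits vanish, in line with the collapse found by \citet{mobahi}.

\subsection{Illustrative Example}
Take one training point, with kernel value $L>0$ and target $1$. Then
\begin{align*}
    y^{(\tau)}=\frac{L}{L+\lambda}\big(\alpha+(1-\alpha)y^{(\tau-1)}\big),\qquad y^\star=\frac{\alpha L}{\alpha L+\lambda}\neq y^{(0)},
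\end{align*}
and \eqref{eq:sharp} holds with equality, so its constant cannot be lowered. For $L=\lambda=1$ and $\alpha=\frac12$, the sequence $1,\frac12,\frac38,\frac{11}{32},\dots$ approaches $\frac13$ with errors $\frac23,\frac16,\frac1{24},\frac1{96},\dots$.

\section{Extension to the Cross-Entropy Loss}\label{sec:ce}
\citet{borup} name objectives other than the squared error as a direction for further work. Their proof relies on each fit being linear in its targets, whereas the squaring step needs only a non-negative cross term. We illustrate the difference with an extension that is not needed for Section \ref{sec:main}.

Let $\psi:\R^p\to\R$ be convex and differentiable. Give logits $\bz$ the prediction $\sigma(\bz)=\nabla\psi(\bz)$ and the loss $\ell(\bz,\bt)=\psi(\bz)-\bz^\trans\bt$ against a target $\bt$. For $\psi(\bz)=\log\sum_k e^{z_k}$ and probability vectors $\bt$, these are the softmax and the cross-entropy. For $\psi(\bz)=\frac12\norm{\bz}_2^2$ we recover the squared error, up to a term free of $\bz$. On $n\times p$ matrices, we apply $\sigma$ to each row and sum $\ell$ over the rows.

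Given targets $\bY^{(0)}=\bY\in\R^{n\times p}$, let $\bW^{(\tau)}\in\R^{D\times p}$ minimize
\begin{align}\label{eq:ce}
    \alpha\,\ell(\bPhi\bW,\bY)+(1-\alpha)\,\ell(\bPhi\bW,\bY^{(\tau-1)})+\frac{\lambda}{2}\norm{\bW}_F^2,
\end{align}
and put $\bY^{(\tau)}=\sigma(\bPhi\bW^{(\tau)})$. For $\alpha>0$, let $\bW^\star$ minimize $\ell(\bPhi\bW,\bY)+\frac{\lambda}{2\alpha}\norm{\bW}_F^2$. These objectives are differentiable and strongly convex, so each has a unique minimizer.

\begin{theorem}\label{thm:ce}
For every $\alpha\in(0,1]$ and $\tau\geq1$,
\begin{align*}
    \norm{\bW^{(\tau)}-\bW^\star}_F\leq\frac{(1-\alpha)^\tau}{\alpha}\norm{\bW^\star}_F.
\end{align*}
\end{theorem}

Thus self-distilled softmax regression also converges to the ordinary fit with parameter $\lambda/\alpha$.

\section{Conclusion}
We have derived the limit theorem of \citet{borup} by subtracting the equation of the limit from the equation of one step and squaring. The resulting identity replaces the unrolled formula, the diagonalization and the matrix series of the original proof. It also gives the sharp rate, and its derivation carries over to the cross-entropy loss.

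\subsection{Future Research Directions}
Our argument uses a fixed regularization parameter and a convex objective. It does not cover the constrained formulation of \citet{mobahi}, where the effective parameter depends on the previous step, or networks with trained features, where the cross term can be negative. It would be useful to know whether a version of \eqref{eq:identity} survives in either setting.

\clearpage
\appendix
\section{Proofs}\label{sec:proofs}
Each result is recalled before its proof. The first two proofs together are the whole proof of the limit theorem.

\begin{restated}{Lemma \ref{lem:identity}}
For every $\alpha\in[0,1]$ and $\tau\geq1$,
\begin{align*}
    \norm{\by^{(\tau)}-\by^\star}_2^2+2\lambda\norm{\hat\bbeta^{(\tau)}-\bbeta^\star}_2^2+\lambda^2\norm{\bc^{(\tau)}-\bc^\star}_2^2=(1-\alpha)^2\norm{\by^{(\tau-1)}-\by^\star}_2^2.
\end{align*}
\end{restated}
\begin{proof}
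Adding $(1-\alpha)\bK\bc^\star=(1-\alpha)\by^\star$ to the first equation in \eqref{eq:candidate} gives
\begin{align*}
    (\bK+\lambda\bI_n)\bc^\star=\alpha\by+(1-\alpha)\by^\star.
\end{align*}
Subtract this from \eqref{eq:step}. With $\be=\bc^{(\tau)}-\bc^\star$, we get
\begin{align*}
    \bK\be+\lambda\be=(1-\alpha)(\by^{(\tau-1)}-\by^\star).
\end{align*}
Take squared norms. Since $\be^\trans\bK\be=\norm{\bPhi^\trans\be}_2^2$, the left side becomes $\norm{\bK\be}_2^2+2\lambda\norm{\bPhi^\trans\be}_2^2+\lambda^2\norm{\be}_2^2$, where $\bK\be=\by^{(\tau)}-\by^\star$ and $\bPhi^\trans\be=\hat\bbeta^{(\tau)}-\bbeta^\star$.
\end{proof}

\begin{restated}{Theorem \ref{thm:limit}}
For $\alpha\in(0,1]$, the limits \eqref{eq:ylimit} and \eqref{eq:flimit} hold, with the linear rate \eqref{eq:rate}.
\end{restated}
\begin{proof}
Discarding the second and third terms of \eqref{eq:identity} gives $\norm{\by^{(\tau)}-\by^\star}_2\leq(1-\alpha)\norm{\by^{(\tau-1)}-\by^\star}_2$. As $1-\alpha<1$, we have $\by^{(\tau)}\to\by^\star=\bK(\bK+\frac{\lambda}{\alpha}\bI_n)^{-1}\by$, which proves \eqref{eq:ylimit} and \eqref{eq:rate}. Letting $\tau\to\infty$ in \eqref{eq:prediction} gives
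\begin{equation*}
    f(\bx,\hat\bbeta^{(\tau)})\to\kappa(\bx,\bX)^\trans(\bK+\lambda\bI_n)^{-1}\big(\alpha\by+(1-\alpha)\by^{(\infty)}\big)=\alpha f(\bx,\hat\bbeta^{(1)})+(1-\alpha)f(\bx,\hat\bgamma^{(\infty)}).\qedhere
\end{equation*}
\end{proof}

\begin{restated}{Proposition \ref{prop:sharp}}
For $\alpha\in[0,1]$ and any positive $L\geq\norm{\bPhi}_{\mathrm{op}}^2$, the bound \eqref{eq:sharp} holds, $\by^{(\tau)}\to\alpha\bK(\alpha\bK+\lambda\bI_n)^{-1}\by$, and the predictions have the limit \eqref{eq:general}.
\end{restated}
\begin{proof}
With $\be$ as above, $\norm{\bK\be}_2^2\leq L\norm{\bPhi^\trans\be}_2^2\leq L^2\norm{\be}_2^2$. The left side of \eqref{eq:identity} is therefore at least $(1+\lambda/L)^2\norm{\by^{(\tau)}-\by^\star}_2^2$, which gives \eqref{eq:sharp}. The factor in \eqref{eq:sharp} is less than one, so $\by^{(\tau)}\to\by^\star=\alpha\bK(\alpha\bK+\lambda\bI_n)^{-1}\by$. Inserting this limit in \eqref{eq:prediction} gives \eqref{eq:general}.
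\end{proof}

\begin{restated}{Theorem \ref{thm:ce}}
For every $\alpha\in(0,1]$ and $\tau\geq1$, we have $\norm{\bW^{(\tau)}-\bW^\star}_F\leq\alpha^{-1}(1-\alpha)^\tau\norm{\bW^\star}_F$.
\end{restated}
\begin{proof}
Put $\bY^\star=\sigma(\bPhi\bW^\star)$, and $\bG^{(\tau)}=\bPhi^\trans(\bY^{(\tau)}-\bY^\star)$ for $\tau\geq0$. The first-order conditions for $\bW^{(\tau)}$ and $\bW^\star$ are
\begin{align*}
    \bPhi^\trans\bY^{(\tau)}+\lambda\bW^{(\tau)}&=\alpha\bPhi^\trans\bY+(1-\alpha)\bPhi^\trans\bY^{(\tau-1)},\\
    \alpha\bPhi^\trans\bY^\star+\lambda\bW^\star&=\alpha\bPhi^\trans\bY.
\end{align*}
The second says that $\bG^{(0)}=\frac{\lambda}{\alpha}\bW^\star$. Add $(1-\alpha)\bPhi^\trans\bY^\star$ to both of its sides and subtract it from the first:
\begin{align}\label{eq:ce_difference}
    \bG^{(\tau)}+\lambda(\bW^{(\tau)}-\bW^\star)=(1-\alpha)\bG^{(\tau-1)}.
\end{align}
Adding the tangent inequalities of the convex function $\psi$ at $\bz$ and $\bz'$ gives $(\sigma(\bz)-\sigma(\bz'))^\trans(\bz-\bz')\geq0$. Applied to each row, this shows
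\begin{align*}
    \langle\bG^{(\tau)},\bW^{(\tau)}-\bW^\star\rangle_F=\langle\sigma(\bPhi\bW^{(\tau)})-\sigma(\bPhi\bW^\star),\,\bPhi\bW^{(\tau)}-\bPhi\bW^\star\rangle_F\geq0.
\end{align*}
Taking squared norms in \eqref{eq:ce_difference} therefore yields
\begin{align*}
    \norm{\bG^{(\tau)}}_F^2+\lambda^2\norm{\bW^{(\tau)}-\bW^\star}_F^2\leq(1-\alpha)^2\norm{\bG^{(\tau-1)}}_F^2\qquad\text{for all }\tau\geq1.
\end{align*}
Keeping the first term at steps $1,\dots,\tau-1$ and the second term at step $\tau$, we obtain
\begin{equation*}
    \lambda\norm{\bW^{(\tau)}-\bW^\star}_F\leq(1-\alpha)^\tau\norm{\bG^{(0)}}_F=(1-\alpha)^\tau\,\frac{\lambda}{\alpha}\,\norm{\bW^\star}_F.\qedhere
\end{equation*}
\end{proof}

\end{document}
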